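\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\CC{\mathbb C}
\def\E{\mathbb E}
\def\tr{{\rm tr}}
\def\vp{\varepsilon}
\def\cl{\mathcal}
\def\G{\mathbf G}
\def\m{\mathsf m}

\begin{document}
\title{Quantum Expanders with Many Large Matrix Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $U_j$ be independent Haar unitaries of size $N$. Pisier showed that for fixed $k\times k$ matrices $a_j$ and $N\to\infty$, the norm of $\sum_1^n a_j\otimes U_j\otimes\bar U_j(1-P)$ is at most a universal constant times the larger of the row and column norms of $(a_j)$. We ask how fast $n$ and $k$ may grow with $N$. We bound the best constant from below by two examples, and prove that they are optimal for all $n,k,N$ up to a factor $O(\log^3N)$. If $n\ge \exp N^\alpha$ for a fixed $\alpha>0$, we find the exact range: the constant stays bounded iff $\min\{N,\log n\}\log k=O(N^2)$. If $n$ is polynomial in $N$, it stays bounded for $\log k\le N^2/\log^7N$, which is false with $U_j$ in place of $U_j\otimes \bar U_j(1-P)$.
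\end{abstract}

Let $(U_j)$ be independent and uniformly distributed over $U(N)$. We view $U\otimes\bar U$ as the map $\xi\mapsto U\xi U^*$ on the Hilbert--Schmidt space $S_2^N$, we let $P$ be the orthogonal projection onto $\CC I$, and we set $\rho(U)=U\otimes\bar U(1-P)$. For $a=(a_j)\in M_k^n$ let
$$\|a\|_R=\Big\|\sum a_ja_j^*\Big\|^{1/2},\quad \|a\|_C=\Big\|\sum a_j^*a_j\Big\|^{1/2},\quad \|a\|_{RC}=\max\{\|a\|_R,\|a\|_C\}.$$
Our subject is the number
$$\kappa(n,k,N)=\sup\Big\{\E\Big\|\sum_1^n a_j\otimes\rho(U_j)\Big\| \ \Big|\ a\in M_k^n,\ \|a\|_{RC}\le1\Big\}.$$
Clearly $1\le\kappa\le\sqrt n$. In \cite{P1} Pisier dominates the moments of such a sum by those of a decoupled Gaussian sum, and deduces that $\limsup_N\kappa(n,k,N)$ is bounded independently of $n$ and $k$. If one keeps track of $k$, his proof gives $\kappa\le C(1+N^{-1}\log k)$. The following result shows how far this can be improved. Throughout, $c,C$ are positive absolute constants whose value may vary.

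\begin{thm}\label{main}
Let $n\ge1$ and $k,N\ge2$, and set
$$\ell=\min\Big\{N,\ \log\Big(e+\frac n{\log k}\Big)\Big\},\qquad \varphi=\frac{\sqrt{\ell\log k}}{N}.$$
\begin{itemize}
\item[\rm(i)] We have $\kappa(n,k,N)\ge c\min\{\sqrt n,\,1+\varphi\}$.
\item[\rm(ii)] We have $\kappa(n,k,N)\le C\min\{\sqrt n,\,1+(\log N)^3\varphi\}$.
\item[\rm(iii)] If $\ell\ge N^\alpha$ with $0<\alpha\le1$, then $\kappa(n,k,N)\le C_\alpha\min\{\sqrt n,\,1+\varphi\}$, where $C_\alpha$ depends only on $\alpha$.
\end{itemize}
\end{thm}

\begin{cor}\label{cor}
Let $n$ and $k$ depend on $N$, and let $N\to\infty$. If $n\ge\exp N^\alpha$ for a fixed $\alpha>0$, then $\kappa$ stays bounded iff
$$\min\{N,\log n\}\,\log k=O(N^2).$$
If $n\le N^A$ for a fixed $A$, then $\kappa$ stays bounded provided $\log k\le N^2/(\log N)^7$.
\end{cor}

Thus the range $\log k=O(N)$ given by \cite{P1} is the true one when $n$ is exponential in $N$, and it can be enlarged when $\log n=o(N)$. We do not know whether the factor $(\log N)^3$ in (ii) can be removed.

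For fixed $n$ and $k$, exact limits are known by the work of Hastings \cite{Ha} and of Bordenave and Collins \cite{BC1}, see also \cite{MS}. Growing coefficients have been studied mostly without the tensor square. If $(Y_j)$ are independent $N\times N$ matrices with i.i.d.\ complex Gaussian entries of variance $1/N$, then by \cite{HT} (see \cite[Cor.~4.5]{P3})
\begin{equation}\label{ht}
\forall b\in M_k^n\qquad \E\Big\|\sum b_j\otimes Y_j\Big\|\le C(1+N^{-1}\log k)^{1/2}\|b\|_{RC}.
\end{equation}
For fixed $n$, Chen, Garza-Vargas and van Handel \cite{CGV}, improving on \cite{BC2,MS}, prove strong convergence when $\log k=o(N)$. It can fail when $\log k$ is of order $N^2$ (\cite{P3}, \cite[App.~A]{CGV}). The dimension-free bounds that we know from the literature all stop at $\log k=O(N)$, which is the limit of the usual trace method \cite[\S1.3.1]{CGV}. Our result concerns uniformity in $n$, and we make no claim about strong convergence. This uniformity depends on the tensor square, and it fails for high moments (Remarks \ref{r1} and \ref{r2}).

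The examples are in \S\ref{s1}. The rest of the paper shows that they are essentially the worst ones. A trace of high order is dominated by rare events that occur on small subspaces of $\CC^N$. In \S\ref{s2} we construct a resolution of the identity that moves these subspaces into a corner. In \S\ref{s3} we freeze that corner of the Gaussian matrices and integrate only the other entries. In \S\ref{s4} we do this alternately in the two tensor factors.

For $n$-tuples of matrices we write $b\cdot x=\sum b_j\otimes x_j$ and $x\otimes y=(x_j\otimes y_j)_j$. We set $\|x\|_\infty=\max\|x_j\|$ and $\|x\|_+=\inf\{\|x'\|_R+\|x''\|_C\mid x=x'+x''\}$. We will freely use the elementary inequalities
$$\|b\cdot x\|\le\|b\|_{RC}\|x\|_+,\quad \|x\otimes y\|_{RC}\le\|x\|_{RC}\|y\|_\infty,\quad \|x\otimes y\|_+\le\|x\|_+\|y\|_\infty.$$
We denote by $G^{(r)}$ an $n$-tuple of $r\times r$ matrices with i.i.d.\ complex Gaussian entries of variance $1$, and we set $W_r(b)=\E\|b\cdot G^{(r)}\|$. This is nondecreasing in $r$. We refer to \cite{LT} for standard facts on Gaussian vectors and to \cite{GW} for those on representations.

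\section{Two examples}\label{s1}

In the first example the coefficients commute. Their role is to select the unitaries with an unusually large diagonal entry.

\begin{lem}\label{ex1}
Let $m\ge1$ and $M\ge2$ be integers with $mM\le n$ and $M^m\le k$. Then
$$\kappa(n,k,N)\ge\tfrac14\sqrt m\,\min\{1,N^{-1}\log M\}.$$
\end{lem}
\begin{proof}
Take $m$ disjoint groups of $M$ indices. There are $M^m$ sets $f$ consisting of one index from each group. Let $a_j$ be the diagonal matrix with entries $m^{-1/2}1_{j\in f}$. Then $\|a\|_{RC}=1$. Let $\xi\in S_2^N$ be the unit vector in the direction of $e_{11}-I/N$, and let
$$X_j=\langle\rho(U_j)\xi,\xi\rangle=1-\frac N{N-1}\big(1-|U_j(1,1)|^2\big).$$
Choosing the best index in each group, we find $\kappa\ge\sqrt m\,\E\max_{j\le M}X_j$. The variable $(1-|U_j(1,1)|^2)^{N-1}$ is uniform on $[0,1]$, and the moment of order $\gamma$ of the minimum of $M$ independent uniform variables is $\prod_1^M(1+\gamma/i)^{-1}$. With $\gamma=1/(N-1)$ this gives
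$$\E\max_{j\le M}X_j=1-\prod_{i=2}^M(1+\gamma/i)^{-1}\ge\frac h{1+h},\qquad h=\sum_{i=2}^M\frac\gamma i\ge\frac{\log M}{2N}.\qedhere$$
\end{proof}

The second example is the usual net argument, in the style of \cite{JP,P2,P3}.

\begin{lem}\label{ex2}
If $1\le m\le n$ and $5mN^2\le\log k$, then $\kappa(n,k,N)\ge\sqrt m/2$.
\end{lem}
\begin{proof}
Let $\cl N$ be a $1/4$-net of $U(N)$ in operator norm with $|\cl N|\le9^{2N^2}$. For $j\le m$ let $a_j=m^{-1/2}\bigoplus_{V\in\cl N^m}\overline{\rho(V_j)}$, and let $a_j=0$ for $j>m$. These matrices have size at most $e^{5mN^2}$, and $\|a\|_{RC}=1$. We always have $\|\sum_1^m\overline{\rho(U_j)}\otimes\rho(U_j)\|=m$, and some $V\in\cl N^m$ satisfies $\|\rho(V_j)-\rho(U_j)\|\le1/2$ for all $j\le m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Since $\kappa\ge1$, we may assume $\varphi\ge4$. If $\ell\le3$, we apply Lemma \ref{ex2} with $m=\min\{n,\lfloor\log k/(5N^2)\rfloor\}$. If $\ell>3$, we note that $\log k\ge N^2/\ell\ge\ell$ and take $m=\lfloor\ell^{-1}\log k\rfloor$ and $M=\lfloor e^{\ell-1}\rfloor$. Then $M^m\le k$, and $M\le e^\ell-e\le n/\log k$, so that $mM\le n$. As $\log M\ge\ell/3$, Lemma \ref{ex1} gives $\kappa\ge c\sqrt m\,\ell/N\ge c\varphi$.
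\end{proof}

\section{A resolution of the identity}\label{s2}

We denote by $V_\lambda$ the irreducible polynomial representation of a unitary group with Young diagram $\lambda$, by $d_\lambda$ its dimension and by $s_\lambda$ its character. For a unit vector $x$, the element $xx^*$ of the complexified Lie algebra has eigenvalues at most $\lambda_1$ on $V_\lambda$. This has the following consequence in $(\CC^N)^{\otimes p}$.

\smallskip\noindent$(*)$ \emph{Let $x$ belong to a subspace $\cl H\subset\CC^N$. An elementary tensor with more than $\lambda_1$ factors equal to $x$ is orthogonal to every $U(\cl H)$-submodule of type $\lambda$.}

\begin{lem}\label{res}
Let $p\ge N\ge1$ be integers. There is a complex measure $\nu$ on the unit ball of $M_N$, with total variation
$$\|\nu\|\le\min\Big\{e\,8^p,\binom{p+N^2}p\Big\},$$
such that $\Theta=\int u^{\otimes p}d\nu(u)$ has the following properties.
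\begin{itemize}
\item[\rm(a)] $\int_{U(N)}g^{\otimes p}\Theta (g^*)^{\otimes p}dg=I$.
\item[\rm(b)] Let $0\le t\le p/N$ be an integer and let $x\in\CC^N$ vanish on the first $t$ coordinates. Then $\Theta$ and $\Theta^*$ annihilate every elementary tensor with more than $41p/(t+1)$ factors equal to $x$.
\end{itemize}
\end{lem}
\begin{proof}
We start with the classical resolution by coherent states. Let $1\le s\le N$, and let $U(s)$ act on the first $s$ coordinates. Let $v_\mu\in V_\mu$ be a unit highest weight vector, and define on $U(s)$ the measure
$$d\nu_1(w)=\sum_{|\mu|\le p}d_\mu^2\,\overline{\langle wv_\mu,v_\mu\rangle}\,dw.$$
Then $\|\nu_1\|\le\sum d_\mu^2=\binom{p+s^2}p$, the dimension of the space of holomorphic polynomials of degree at most $p$ on $M_s$. By Schur orthogonality $\Theta_1=\int w^{\otimes p}d\nu_1(w)$ equals $\sum d_\mu Q_\mu$, where $Q_\mu$ is the orthogonal projection onto the highest weight vectors of weight $\mu$. So $\Theta_1$ is self-adjoint, and its average under conjugation by $U(s)$ is $I$.

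Under the unitary group of the coordinates $t+1,\dots,s$, a vector in the range of $Q_\mu$ generates a module of type $(\mu_{t+1},\dots,\mu_s)$, and $\mu_{t+1}\le p/(t+1)$. By $(*)$, if $x'$ is supported on these coordinates, $\Theta_1$ annihilates the tensors with more than $p/(t+1)$ factors $x'$. With $s=N$ this gives (a), (b) and $\|\nu\|\le\binom{p+N^2}p$, which is at most $4^p$ if $p\ge N^2$.

It remains to achieve the bound $e8^p$ when $p<N^2$. We then take $s=\lfloor p/N\rfloor<N$, so that $\|\nu_1\|\le4^p$, and we need a second operator to deal with the last $N-s$ coordinates. Let $\m$ be the measure $(z-1)^{-N}dz/(2\pi i)$ on the circle $|z-1|=1$. Its moment of order $d\ge0$ is $\binom d{N-1}$. On the circle $|z|=2$ let
$$d\m_1=\sum_{d\ge20N}\binom d{N-1}z^{-d}\frac{dz}{2\pi iz},$$
and put $\m_0=\m-\m_1$. The moments of $\m_1$ vanish for $0\le d<20N$, and those of $\m_0$ vanish for $d\ge20N$. Since $\binom d{N-1}\le2^{N-1}(3/2)^d$, we have
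$$2\cdot16^N\|\m_1\|\le 2\cdot16^N\,2^{N+1}(3/4)^{20N}\le1.$$
Let $\Delta(z)=\prod_{i<q}(z_i-z_q)$ and $\eta=(-1)^{N(N-1)/2}/N!$. By Weyl's formula $\eta\Delta^2\m^{\otimes N}$ is the joint law of the eigenvalues of $I+U$, with $U$ uniform in $U(N)$. It is invariant under rotation about $(1,\dots,1)$, so the mean of a holomorphic polynomial $f$ is $f(1,\dots,1)$. Consider
$$\sigma=\eta\,\Delta^2\sum_{i=0}^s\binom Ni\m_1^{\otimes i}\otimes\m_0^{\otimes(N-i)}.$$
If $f$ is symmetric of degree $p$, we still have
\begin{equation}\label{eval}\int f\,d\sigma=f(1,\dots,1).\end{equation}
Indeed, for $i>s$ the degree of $f\Delta^2$ in the first $i$ variables is at most $p+2iN<20iN$, so the omitted terms of the binomial expansion vanish. All the measures live in the disc of radius $2$, where $|\Delta(z)|^2\le16^{iN}|\Delta(z_{i+1},\dots,z_N)|^2$. As $|\m|$ is normalized arc length, we obtain
$$\|\sigma\|\le\frac1{N!}\int|\Delta|^2d(|\m|+2|\m_1|)^{\otimes N}\le\sum_i\binom Ni\frac{(N-i)!}{N!}\big(2\cdot16^N\|\m_1\|\big)^i\le e.$$

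Now let $K=U(s)\times U(N-s)$ and
$$\Theta_2=\int\!\!\int_K\big(h\,{\rm diag}(z)\,h^*\big)^{\otimes p}\,dh\,d\sigma(z).$$
By \eqref{eval} the average of $\Theta_2$ under conjugation by $U(N)$ is $I$. Write $z=(z',z'')\in\CC^s\times\CC^{N-s}$. On the $K$-isotypic component of type $(\mu,\lambda)$, the operator $\Theta_2$ is the scalar
$$(d_\mu d_\lambda)^{-1}\int s_\mu(z')s_\lambda(z'')\,d\sigma(z).$$
This vanishes if $\lambda_1\ge20N$. Indeed, $\Delta(z'')$ divides $\Delta(z)^2$, every monomial of the alternant $s_\lambda(z'')\Delta(z'')$ has an exponent at least $\lambda_1$, and all the variables $z''$ are integrated against $\m_0$. By $(*)$, if $x''$ is supported on the last $N-s$ coordinates, $\Theta_2$ and $\Theta_2^*$ annihilate the tensors with more than $20N$ factors $x''$.

We set $\Theta=\Theta_1\Theta_2=\Theta_2\Theta_1$. Averaging first over $U(s)$ gives (a). For (b), write $x=x'+x''$, expand, and use $p/(t+1)+20N\le41p/(t+1)$. Rescaling ${\rm diag}(z)$ into the unit ball costs a factor $2^p$, whence $\|\nu\|\le 4^p\,e\,2^p$.
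\end{proof}

We need one more fact about representations. Given a polynomial unitary representation of $U(r)$, let $E_{ii'}$ be the images of the matrix units under its differential, and set
$$J=\sum e_{ii'}\otimes E_{i'i},\qquad J'=\sum e_{ii'}\otimes E_{ii'}.$$
The module $\CC^r\otimes V_\lambda$ is multiplicity free, and $J$ acts on its component $V_{\lambda+e_i}$ by $\lambda_i-i+1$. Similarly the eigenvalues of $J'$ are among the numbers $\lambda_i+r-i$. Both facts follow from the formula $\sum\lambda_i(\lambda_i+r+1-2i)$ for the quadratic Casimir operator. So if $\lambda$ has $h\le r$ nonzero rows, then on $\CC^r\otimes V_\lambda$
\begin{equation}\label{cas}-h\le J\le\lambda_1,\qquad J'\le\lambda_1+r.\end{equation}

\begin{lem}\label{jm}
On $\CC^r\otimes V_{\lambda^1}\otimes\dots\otimes V_{\lambda^n}$ let $J_j$ be the operator $J$ of the $j$-th factor. Then for any $t>0$
$$\sum_j(J_j-t)_+\le\sum_jJ_j+r+t^{-1}\sum_j|\lambda^j|.$$
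\end{lem}
\begin{proof}
Let $\mu^j$ consist of the $h_j$ rows of $\lambda^j$ that are longer than $t$, and let $\tilde\mu^j$ consist of the other rows. Then $h_j\le|\lambda^j|/t$. By the Littlewood--Richardson rule $V_{\lambda^j}$ is a submodule of $V_{\mu^j}\otimes V_{\tilde\mu^j}$. Hence $J_j=K_j+\tilde K_j$, where $K_j$ and $\tilde K_j$ are the compressions to $\CC^r\otimes V_{\lambda^j}$ of the operators $J$ of the two factors. They are intertwiners of a multiplicity free module, so they commute. By \eqref{cas} we have $K_j\ge-h_j$ and $\tilde K_j\le t$, and therefore $(J_j-t)_+\le K_j+h_j$. Finally $\sum\tilde K_j$ is a compression of the operator $J$ of $\bigotimes_jV_{\tilde\mu^j}$, so it is at least $-r$. Thus $\sum K_j\le\sum J_j+r$.
\end{proof}

\section{Gaussian sums}\label{s3}

In this section we fix integers $1\le s\le N$ and $p\ge sN$. We write $G=G^{(N)}=G^0+G^1$, where $G^0$ consists of the upper left $s\times s$ corners of the $G_j$. Let $\cl E\subset M_N^n$ be the space of tuples whose corners vanish, and let $\gamma$ be the law of $G^1$ on $\cl E$. For $x\in\CC^N$ let $\cl E_x$ (resp.\ $\cl E^x$) be the space of tuples in $\cl E$ of the form $(xy_j^T)_j$ (resp.\ $(y_jx^T)_j$).

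By a polynomial on $\cl E$ we mean a polynomial in the entries and their conjugates. Its degree along a subspace is the largest degree of its restrictions to the translates of that subspace. Let $m_t=100p/(t+1)$. We denote by $\cl Q\subset L_2(\gamma)$ the space of polynomials of degree at most $2p$ that have degree at most $m_t$ along $\cl E_x$ and along $\cl E^x$, whenever $0\le t\le s$ and $x$ vanishes on the first $t$ coordinates. Note that
\begin{equation}\label{dim}\dim\cl Q\le\binom{2nN^2+2p}{2p}\le(e+enN^2/p)^{2p}.\end{equation}
Let $\G_j$ be the compression to $\CC^N\otimes\cl Q$ of multiplication by $G^1_j$. The tuple $\G$ is not random and depends only on $n,N,s,p$. We estimate it by means of creation and annihilation operators (see \cite{BK} for other uses of Fock spaces in matrix concentration).

\begin{lem}\label{fock}
For each integer $0\le t\le s$ we can write $\G=B^t+R^t$ with
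$$\|B^t\|_\infty\le C\sqrt t,\qquad\|R^t\|_+\le C\sqrt{p/(t+1)}.$$
\end{lem}
\begin{proof}
For $(i,q)$ outside the corner, let $\alpha_{jiq}$ and $\beta_{jiq}$ be the derivatives with respect to $\overline{G_j(i,q)}$ and $G_j(i,q)$. These are the annihilation operators for the usual identification of $L_2(\gamma)$ with a tensor product of two symmetric Fock spaces, and multiplication by $G_j(i,q)$ is $\alpha_{jiq}+\beta_{jiq}^*$. The definition of $\cl Q$ is invariant under $G_j\mapsto G_j^*$, so it suffices to decompose the compressions of the matrices $[\alpha_{jiq}]_{iq}$. We cut them into the three rectangles
$$[1,N]\times(s,N],\qquad(s,N]\times(t,s],\qquad(s,N]\times[1,t].$$
Let $A_j$ be the submatrix on one of them, say $\Lambda\times\Lambda'$. The operators
$$E^j_{ii'}=\sum_{q\in\Lambda'}\alpha_{jiq}^*\alpha_{ji'q},\qquad E'_{qq'}=\sum_j\sum_{i\in\Lambda}\alpha_{jiq}^*\alpha_{jiq'}$$
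generate respectively $n$ commuting polynomial representations of $U(\Lambda)$, and one of $U(\Lambda')$. They preserve the polynomials of degree at most $2p$, where the $n$ diagrams have at most $2p$ boxes altogether. With the notation of \S\ref{s2}, the commutation relations give
$$\sum_jA_j^*A_j=J',\qquad A_jA_j^*=|\Lambda'|+J_j,$$
where $J'$ is formed from $E'$ and $J_j$ from $E^j$.

For the first two rectangles $\Lambda'\subset(t,N]$. Hence, for each $x\in\CC^{\Lambda'}$, any product of more than $m_t$ of the operators $\sum_q\bar x_q\alpha_{jiq}$ ($j\le n$, $i\in\Lambda$) vanishes on $\cl Q$. The common kernel of all these products is $U(\Lambda')$-invariant, and the number operators $E'_{qq}$ are at most $m_t$ on it. So only diagrams with $\lambda_1\le m_t$ occur there. By \eqref{cas} the compression of $(A_j)$ has squared column norm at most $m_t+N$.

The third rectangle is empty if $t=0$. If $t\ge1$, we write $A_j=A_j'+A_j''$ with $A_j'=1_{[0,3t]}(A_jA_j^*)A_j$. Then $\|A_j'\|\le\sqrt{3t}$ and
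$$A_j''{A_j''}^*=(t+J_j)1_{\{J_j>2t\}}\le3(J_j-t)_+.$$
Since $\Lambda\subset(t,N]$, the preceding argument applies to the diagonal action of $U(\Lambda)$, and shows that the compression of $\sum J_j$ to $\CC^\Lambda\otimes\cl Q$ is at most $m_t$. By Lemma \ref{jm} the compression of $(A_j'')$ has squared row norm at most $3(m_t+N+2p/t)$. As $N\le2p/(t+1)$, the result follows.
\end{proof}

For $b\in M_k^n$ we set
$$\tilde W_{N,s}(b)=\E\sup_{u,v}\Big\|\sum b_j\otimes u^*G_jv\Big\|,$$
where $u,v$ run over the isometries from $\CC^s$ to $\CC^N$. The next lemma is our substitute for the moment method.

\begin{lem}\label{key}
Let $\nu$ be as in Lemma \ref{res}, and let $\theta=(4kN\|\nu\|^2)^{1/(2p)}$. Then for any $b\in M_k^n$
$$W_N(b)\le\theta\,\big(\tilde W_{N,s}(b)+\|b\cdot\G\|\big).$$
\end{lem}
\begin{proof}
Assume $b\ne0$. Let $H=b\cdot G$, and identify $u\in M_N$ with $I\otimes u$. We define
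$$F(G)=\iint\tr\,(H^*uHv)^p\,d\nu(u)d\nu(v),\qquad X(G)=\|b\cdot G^0\|+\|b\cdot\G\|.$$
Replacing $G$ by $g^*Gh$, with $g,h$ unitary, amounts to replacing $u,v$ by $gug^*,hvh^*$. The integrand is a linear function of $u^{\otimes p}\otimes v^{\otimes p}$, so Lemma \ref{res}(a) gives
\begin{equation}\label{av}\|H\|^{2p}\le\tr\,(H^*H)^p=\iint F(g^*Gh)\,dg\,dh.\end{equation}
We claim that
\begin{equation}\label{cond}\E\big(|F(G)|\ \big|\ G^0\big)\le kN\|\nu\|^2X(G)^{2p}.\end{equation}

Fix $G^0$, and write $(H^*uHv)^p=D_1\cdots D_{2p}$, the factors being alternately $H^*u$ and $Hv$. Fix $i$, and let $\omega(u,v)$ be any monomial in the entries of $u,v$ such that $\omega D_i\cdots D_{2p}$ has degree $p$ in $u$ and in $v$. Then the entries of
\begin{equation}\label{suf}\iint\omega(u,v)\,D_i\cdots D_{2p}\,d\nu(u)d\nu(v),\end{equation}
as functions of $G^1$, belong to $\cl Q$. To check this, let $x$ vanish on the first $t$ coordinates, substitute $G_j+xy_j^T$ for $G_j$, and expand. A term of degree $d$ in $y$ and $d'$ in $\bar y$ contains $ux$ at least $d-1$ times and $x^*u$ at least $d'-1$ times. By Lemma \ref{res}(b) its integral in $u$ vanishes unless $d,d'\le1+41p/(t+1)$, and in that case $d+d'\le m_t$. The degree along $\cl E^x$ is bounded in the same way, using the integral in $v$.

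Now view the $D_i$ as multiplication operators on $\CC^{kN}$-valued polynomials, and let $\Pi$ be the orthogonal projection onto $\CC^{kN}\otimes\cl Q$. For a constant vector $\xi$ we have
$$\iint D_1D_2\cdots D_{2p}\,\xi\,d\nu d\nu=\iint\Pi D_1\Pi D_2\cdots\Pi D_{2p}\,\xi\,d\nu d\nu.$$
Indeed, we insert the projections from left to right. At the $i$-th step, the product standing to the left of $D_i$ is a sum of monomials $\omega(u,v)$ times operators that do not depend on $u,v$. By what we showed about \eqref{suf}, the insertion changes nothing. Since $\Pi\xi=\xi$ and $\|\Pi D_i\Pi\|\le X(G)$, summing over the $kN$ diagonal entries gives $\|F\|_{L_2(\gamma)}\le kN\|\nu\|^2X(G)^{2p}$. This proves \eqref{cond}.

Let $X_*=\sup_{g,h}X(g^*Gh)$ and $\Phi=\iint(|F|X^{-2p})(g^*Gh)\,dg\,dh$. By \eqref{cond} and unitary invariance $\E\Phi\le kN\|\nu\|^2$, and by \eqref{av} $\|H\|\le X_*\Phi^{1/(2p)}$. As $X_*$ is a seminorm of a Gaussian vector plus a nonnegative constant, we have $\E X_*^2\le4(\E X_*)^2$. H\"older's inequality then gives
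$$\E\|H\|\le(\E X_*)^{1-1/p}(\E X_*^2)^{1/(2p)}(\E\Phi)^{1/(2p)}\le\theta\,\E X_*.\qedhere$$
\end{proof}

We remove the supremum over $u,v$ by an inequality of Chevet's type. A related use of the Sudakov--Fernique theorem appears in \cite{CY}.

\begin{lem}\label{chev}
For any $b\in M_k^n$ and $0<\vp\le1$
\begin{align}
\tilde W_{N,s}(b)&\le C\big(W_s(b)+\sqrt N\|b\|_{RC}\big),\label{c1}\\
\tilde W_{N,s}(b)&\le(1+\vp)W_s(b)+C\vp^{-1/2}\sqrt N\log(2s)\|b\|_{RC}.\label{c2}
\end{align}
\end{lem}
\begin{proof}
Assume $\|b\|_{RC}=1$. Let $\cl Z\subset M_s^n$ be the set of tuples $z_j=\overline{\eta^*b_j\xi}$, where $\xi,\eta$ are $k\times s$ matrices with $\|\xi\|_2,\|\eta\|_2\le1$. For the real Hilbert--Schmidt scalar product we have
$$W_s(b)=\E\sup_{z\in\cl Z}\langle G^{(s)},z\rangle,\qquad\tilde W_{N,s}(b)=\E\sup_{u,v,z}\langle G,uzv^*\rangle.$$
Let $z_L=(\sum z_jz_j^*)^{1/2}$ and $z_R=(\sum z_j^*z_j)^{1/2}$. The trace of $z_L$ is the trace norm of $\eta^*(b_1\xi,\dots,b_n\xi)$, which is at most $1$ by Cauchy--Schwarz. Similarly $\tr\,z_R\le1$. Moreover
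\begin{equation}\label{inc}
\|uzv^*-u'z'v'^*\|_2\le\|z-z'\|_2+\|(u-u')z_L\|_2+\|(v-v')z_R\|_2.
\end{equation}
By the Araki--Yamagami inequality $\||x|-|y|\|_2\le\sqrt2\|x-y\|_2$ \cite{AY}, the right side is at most $4\|z-z'\|_2+\|uz_L-u'z_L'\|_2+\|vz_R-v'z_R'\|_2$. Let $g,g'$ be independent standard complex Gaussian $N\times s$ matrices. We apply the Sudakov--Fernique theorem with the process
$$C\big(\langle G^{(s)},z\rangle+\langle g,uz_L\rangle+\langle g',vz_R\rangle\big).$$
Since $\E\|g\|\le C\sqrt N$, we obtain \eqref{c1}.

The set $\cl Z$ is invariant under left and right multiplication by $U(s)$. So in $\tilde W_{N,s}$ we may restrict to those $z$ for which $z_L,z_R$ are diagonal and nonincreasing. Then $z_L,z_R\le D={\rm diag}(1/i)$, and we may replace both by $D$ in \eqref{inc}. Comparison with $(1+\vp)\langle G^{(s)},z\rangle+C\vp^{-1/2}(\langle g,uD\rangle+\langle g',vD\rangle)$ gives \eqref{c2}.
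\end{proof}

\section{Upper bounds}\label{s4}

We first treat unrestricted $n$, by a variant of the conditioning argument of \cite{P1} in which one factor is bounded.

\begin{lem}\label{all}
For all $n,k$ and $N\ge2$ we have $\kappa(n,k,N)\le C(1+N^{-1}\log k)^{1/2}$.
\end{lem}
\begin{proof}
Let $Y,Y'$ be independent and distributed as in \eqref{ht}. Let $X=(Y+Y')/\sqrt2=U|X|$ be the polar decomposition, and let $V=Y'1_{\{\|Y'\|\le M\}}$. The pair $(U^*Y,U^*V)$ is independent of the Haar unitary $U$, and its law is invariant under conjugation. By Schur's lemma, $\E(U^*Y\otimes\overline{U^*V})$ is a combination of $P$ and $1-P$. The coefficient of $P$ is $N^{-1}\E\,\tr(YV^*)=0$. Thus
$$\E(Y\otimes\bar V\mid U)=\chi\,\rho(U),\qquad(N^2-1)\chi=\E\,\tr(U^*Y)\overline{\tr(U^*V)}.$$
With $Y'$ in place of $V$ the last expectation is $\frac12(\E(\tr|X|)^2-1)$, because $Y-Y'$ is independent of $X$. Since $\E\,\tr|X|^2=N$ and $\E\,\tr|X|^4=2N$, H\"older's inequality gives $\E\,\tr|X|\ge N/\sqrt2$, so this is at least $N^2/8$. The truncation changes it by at most $CN^2/M$. Hence $|\chi|\ge1/16$ for a suitable absolute $M$. Taking independent copies, Jensen's inequality gives $\E\|\sum a_j\otimes\rho(U_j)\|\le16\,\E\|\sum a_j\otimes Y_j\otimes\bar V_j\|$. We conclude by \eqref{ht} with $b_j=a_j\otimes\bar V_j$.
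\end{proof}

This proves (ii) and (iii) of Theorem \ref{main} if $\log k\le N$ or $\ell=N$. From now on we assume $\log k>N$ and $\ell<N$, so that $n\le e^\ell\log k$. We fix $a\in M_k^n$ with $\|a\|_{RC}\le1$, and set
$$w(r,r')=\E\|a\cdot(G^{(r)}\otimes G'^{(r')})\|\qquad(r,r'\le N),$$
where the two Gaussian tuples are independent. This is symmetric in $r,r'$. The Lemma of \cite{P1}, for the first moment of the operator norm with matrix coefficients, states that
\begin{equation}\label{pis}\E\Big\|\sum a_j\otimes\rho(U_j)\Big\|\le CN^{-1}w(N,N).\end{equation}
Let $p\ge\log k$ be an integer to be chosen, and put
$$L=\ell+\log N,\qquad\Gamma=\sqrt p\,\big(\sqrt L+L^{1/4}\log N\big).$$

We will use the following truncation. For $r\le N$ write $G^{(r)}=\hat G+\check G$, where $\hat G_j=G_j$ if $\|G_j\|\le C\sqrt{r+L}$ and $\hat G_j=0$ otherwise. If $C$ is large enough, Gaussian concentration gives
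\begin{equation}\label{tr}\sum\E\|\check G_j\|^2\le ne^{-L}\le p/N.\end{equation}
Since $\hat G-\check G$ has the same law as $G^{(r)}$, truncation does not increase the mean of any seminorm. Truncating the second tuple in $w(r,r')$ changes that quantity by at most
\begin{equation}\label{tr2}\Big(\sum\E\|G_j\|^2\,\E\|\check G_j'\|^2\Big)^{1/2}\le C\sqrt p.\end{equation}
In particular, \eqref{ht} in dimension one gives
\begin{equation}\label{one}w(1,1)\le C\sqrt{pL}.\end{equation}

The next lemma is where we gain from having two factors. The bounded part of either one is paired with the row and column estimate for the other.

\begin{lem}\label{atom}
Let $1\le t\le\min\{N,p/N\}$. Let $Z$ be a nonrandom tuple of matrices of size at most $e^{CpL}$, with $\|Z\|_\infty\le C\sqrt t$ and $\|Z\|_+\le C\sqrt{p/t}$. Then
$$W_N(a\otimes Z)\le C\sqrt p\,\big(L^{1/4}+\sqrt{L/t}\big).$$
\end{lem}
\begin{proof}
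The matrices $b=a\otimes Z$ have size $k'\le e^{CpL}$. They satisfy $\|b\|_{RC}\le C\sqrt t$, and $\|b\cdot x\|\le C\sqrt{p/t}\,\|x\|_\infty$ for every tuple $x$. Let $s=\min\{N,\lceil t\sqrt L\rceil\}$. By \eqref{tr}
$$W_s(b)\le C\sqrt{p/t}\,\sqrt{s+L}+C\sqrt t\sqrt{p/N},$$
which is of the required order. So we may assume $s=\lceil t\sqrt L\rceil$. We apply \S\ref{s3} with $p'=sN+\lceil\log k'\rceil$ in place of $p$. Then $\theta\le C$, and Lemmas \ref{fock} and \ref{key} together with \eqref{c1} give
$$W_N(b)\le C\big(W_s(b)+\sqrt{p/t}\,\sqrt s+\sqrt t\,\sqrt{p'/s}\big).$$
It remains to note that $ps/t\le2p\sqrt L$ and $tp'/s\le tN+Cp\sqrt L\le Cp\sqrt L$.
\end{proof}

\begin{lem}\label{step}
Let $r,r'\le N$, and let $s\le\min\{r,p/N\}$ be a power of $2$. Then
\begin{equation}\label{A}w(r,r')\le C\big(w(s,r')+\sqrt{pr'/s}+\Gamma\big).\end{equation}
If moreover $r=2s\ge r'$, then for any $0<\vp\le1$
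\begin{equation}\label{B}w(2s,r')\le(1+\vp)\theta_s\,w(s,r')+C\Gamma+C\vp^{-1/2}\sqrt{s(s+L)}\,\log N,\end{equation}
where $\theta_s^{2p}=4kN^2\binom{p+4s^2}p^2$.
\end{lem}
\begin{proof}
Let $b=a\otimes\hat G'$, where $\hat G'$ is the truncation of $G'^{(r')}$. These matrices have size at most $kN$, and $\|b\|_{RC}\le C\sqrt{r'+L}$. We apply Lemma \ref{key} conditionally on $G'$, with $r$ in place of $N$. With \eqref{tr2} this gives
$$w(r,r')\le\theta\,\big(\E\tilde W_{r,s}(b)+\E\|b\cdot\G\|\big)+C\sqrt p.$$
Here $\theta\le C$, and also $\theta\le\theta_s$ if $r=2s$. As in real interpolation, we telescope the decompositions of Lemma \ref{fock}:
$$\G=R^s+\sum_{t=1,2,4,\dots,s}Z^t,\qquad Z^t=B^t-B^{\lfloor t/2\rfloor}=R^{\lfloor t/2\rfloor}-R^t.$$
By \eqref{dim} and the two expressions for $Z^t$, Lemma \ref{atom} applies to each $Z^t$. Since $\E\|b\cdot Z^t\|\le W_N(a\otimes Z^t)$, summing over $t$ yields
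$$\E\|b\cdot\G\|\le C\sqrt{p(r'+L)/s}+C\Gamma\le C\big(\sqrt{pr'/s}+\Gamma\big).$$
Finally $\E W_s(b)\le w(s,r')$ and $r\le p/s$. So \eqref{A} follows from \eqref{c1}, and \eqref{B} from \eqref{c2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii) and (iii)]
Let $s_0$ be the largest power of $2$ that is at most $\min\{N,p/N\}$. Then $s_0^2\le p$ and $pN/s_0\le2(p+N^2)$. Applying \eqref{A} in each variable, we find
\begin{equation}\label{top}w(N,N)\le C\big(w(s_0,s_0)+N+\Gamma\big).\end{equation}

For (iii) we take $p=\lceil\log k\rceil$. As $\ell\ge N^\alpha$, we have $L\le C_\alpha\ell$ and $\Gamma\le C_\alpha\sqrt{p\ell}$. Given $r\le s_0$, let $s$ be the largest power of $2$ that is at most $\max\{1,r/\ell\}$. Then $r/s\le2\ell$, and two applications of \eqref{A} give
$$w(r,r)\le Cw(s,s)+C_\alpha\sqrt{p\ell}.$$
Starting from $s_0$, we reach $s=1$ after at most $\lceil1/\alpha\rceil$ such steps. By \eqref{one} and \eqref{top} we get $w(N,N)\le C_\alpha(N+\sqrt{p\ell})$, and (iii) follows from \eqref{pis}.

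For (ii) we take $p=\lceil\log k\,\log(eN)\rceil$ and $\vp=1/\log(eN)$. We pass from $w(2s,2s)$ to $w(s,s)$ by two applications of \eqref{B}, successively for $s=s_0/2,s_0/4,\dots,1$. There are $O(\log N)$ steps. Since $4s^2\le p$, we have
$$\log\theta_s\le\frac{\log(4kN^2)}{2p}+\frac{4s^2}p\log\frac{2ep}{4s^2}.$$
The first term is at most $C\vp$, and the second has a bounded sum over the dyadic values of $s$. So the product of all the factors $(1+\vp)\theta_s$ is at most $C$. Moreover $\sum_s\sqrt{s(s+L)}\le C\sqrt{pL}$. With \eqref{one} we obtain
$$w(s_0,s_0)\le C\Gamma\log N+C(\log N)^{3/2}\sqrt{pL}\le C(\log N)^2\sqrt{pL}.$$
As $pL\le C(\log N)^2\,\ell\log k$, (ii) follows from \eqref{top} and \eqref{pis}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $n\ge\exp N^\alpha$, where we may assume $\alpha\le1$. Each of the two conditions implies $\log k=O(N^2)$; for the boundedness of $\kappa$ this follows from (i). Then, for large $N$, $\ell$ is of the same order as $\min\{N,\log n\}$ and $\ell\ge N^{\alpha/2}$. The equivalence follows from (i) and (iii). If $n\le N^A$, then $\ell=O(\log N)$ and we use (ii).
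\end{proof}

\begin{rem}\label{r1}
The second factor $\bar U_j$ cannot be omitted. Let $k=2^n$, and let $a_j$ be the diagonal matrix with entries $n^{-1/2}\epsilon_j$, where $\epsilon$ runs over $\{-1,1\}^n$. Then $\|a\|_{RC}=1$ and
$$\E\Big\|\sum a_j\otimes U_j\Big\|\ge\sqrt n\,\E|{\rm Re}\,U_1(1,1)|\ge c\sqrt{n/N}.$$
This is unbounded as soon as $n/N\to\infty$, whereas by (ii) $\kappa(n,2^n,N)$ is bounded for $n\le N^2/(\log N)^6$.
\end{rem}

\begin{rem}\label{r2}
The upper bounds (ii) and (iii) do not extend to moments of order $\log k$, even for scalar coefficients. With probability $4^{-n(N-1)}$ we have $|U_j(1,1)|^2\ge3/4$ for all $j\le n$, and then $X_j\ge1/2$ in the notation of Lemma \ref{ex1}. Hence for $p\ge nN$
$$\Big(\E\Big\|n^{-1/2}\sum_1^n\rho(U_j)\Big\|^p\Big)^{1/p}\ge\sqrt n/8.$$
\end{rem}

\begin{rem}
As in \cite{P1}, there is an almost sure version. If $\|a\|_{RC}\le1$, the function $\|\sum a_j\otimes\rho(U_j)\|$ is $2$-Lipschitz on $U(N)^n$ for the Euclidean metric. By \cite{MM} it deviates from its mean by more than $\vp$ with probability at most $2\exp(-cN\vp^2)$, whatever $n$ and $k$ are. So, by the Borel--Cantelli lemma, for any nonrandom sequence of such coefficients, with $n,k$ depending on $N$, the difference between the norm and its mean tends to $0$ almost surely.
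\end{rem}

\end{document}
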